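# On the Set Covering Polytope: Size Versus Gap for Linear and Semidefinite Relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well the set covering polytope of a 0-1 matrix can be approximated by a linear or semidefinite program of given size. The program may depend on the matrix in any way, but must serve for all nonnegative costs. For matrices with at most $m$ rows and at most $m$ columns, and programs of size $e^s$ with $8\ln m\le s\le m/16$, we show that the best worst-case integrality gap is $\ln t\pm O((\ln\ln t)^2)$, where $t=m/s$. In particular, for fixed $0<\alpha<1$, the size needed to guarantee a gap of $(1-\alpha)\ln m$ on these matrices is $\exp(m^{\alpha+o(1)})$. The lower bound holds for all semidefinite programs and uses no complexity assumption. It combines a new class of matrices with a rank bound of Pelleriti and Pokutta. The upper bound is attained by linear programs that imply valid inequalities with small integer coefficients. For the same range of matrices we also determine, up to an additive $O((\ln\ln m)^2)$, the worst-case gap left by the inequalities with coefficients and righthand side in $\{0,\dots,k\}$, and by $k$ rounds of Chvátal's procedure.

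## 1. Introduction

Let $A$ be an $m\times n$ 0-1 matrix without zero rows, and let $c\ge0$. We consider the set covering problem

$$\text{(SC)}\qquad \operatorname{opt}(c):=\min\{cx\mid Ax\ge1,\ x\in\{0,1\}^n\}.$$

Its feasible points, viewed also as sets of columns, are called *covers*. Their convex hull is the set covering polytope $P_I(A)$, and $P(A):=\{x\in[0,1]^n\mid Ax\ge1\}$. For a set $S$ of rows, $A_S$ is the corresponding submatrix.

Balas and Ng [1] described the valid inequalities for $P_I(A)$ with coefficients in $\{0,1,2\}$, showed that they have Chvátal rank at most 1, and used them to improve the bound given by $P(A)$. Coefficients in $\{0,1,2,3\}$ were treated in [18]. In general, let $C_k$ be the class of valid inequalities $\alpha x\ge\beta$ with $\alpha$ a nonnegative integer vector and $\beta\le k$ an integer. A coefficient exceeding $\beta>0$ can be lowered to $\beta$, so coefficients in $\{0,\dots,k\}$ suffice. Let $P_k(A)$ be the set of points of $P(A)$ that satisfy $C_k$.

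Two questions lie behind this line of work. How much of the gap between $P(A)$ and $P_I(A)$ do such inequalities close? Could some other formulation of comparable size close more of it?

A *relaxation of size $R$* is a set

$$Q=\{x\in\mathbb R^n\mid G(x,z)\succeq0\text{ for some }z\text{ with }(x,z)\in\mathcal L\}\supseteq P_I(A),$$

where $\mathcal L$ is an affine subspace and $G$ is an affine map into the real symmetric $R\times R$ matrices. If $G$ is diagonal, the relaxation is *linear*, and $R$ counts its inequalities. For a convex set $Q\supseteq P_I(A)$, we let $\operatorname{gap}(Q)$ be the least $\gamma\ge1$ such that

$$\operatorname{opt}(c)\le\gamma\, cx\qquad\text{for all }c\ge0\text{ and all }x\in Q,$$

with $\operatorname{gap}(Q)=\infty$ if there is none. The relaxation may depend on $A$ arbitrarily, and need not be efficiently constructible.

We will use the following known facts.

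1. *If no column of $A$ has more than $t$ ones, then $\operatorname{gap}(P(A))\le1+\ln t$* [7].

2. *For every $k\ge1$ there is a linear relaxation $Q\subseteq P_k(A)$ of size at most $2n(mn)^k$* [12, Section 5.2]. The first formulation of polynomial size for fixed $k$ is due to Bienstock and Zuckerberg [4].

3. The *psd rank* of a matrix $M$ is the least order of positive semidefinite matrices $X_a,Y_b$ with $M_{ab}=\operatorname{tr}(X_aY_b)$. *If finitely many inequalities $c^ax\ge\beta$ hold on a relaxation $Q$ of size $R$, and $x^b$ are finitely many points of $Q$, then $(c^ax^b-\beta)_{a,b}$ has psd rank at most $R+1$* ([21], [13]; see also [17, Theorem 2.4]).

The last fact is Main Theorem 1 of Pelleriti and Pokutta [17], which builds on [15] and [14]. A random string of bits is *$2d$-wise uniform* if its restriction to any set of at most $2d$ positions is uniform. For a function $F$ of strings, $T_\rho F(\sigma)$ is the expected value of $F$ after each bit of $\sigma$ is flipped independently with probability $(1-\rho)/2$.

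4. *There are absolute constants $c_1,c_2>0$ with the following property. Let $a$ and $b$ be uniform on finite sets, and let $\phi(a)$ and $\psi(b)$ be $2d$-wise uniform strings of equal length, $d\ge1$. Let $M_{ab}=F_b(\phi(a))\in[0,1]$, where each $F_b$ is a real polynomial of degree at most $d$ in the bits. If $\mathbb E_b\,T_{\rho^2}F_b(\psi(b))\le-\delta$ with $0<\rho<1$ and $\delta>0$, then*

$$c_2\,(\text{psd rank of }M)^2\ \ge\ \delta\exp\big(c_1d(1-\rho)^{3/2}\big).$$

For algorithms, the approximability of (SC) is understood under complexity assumptions. The ratio $(1-\varepsilon)\ln m$ is NP-hard to attain [11], [16], [10]. The ratio $(1-\alpha)\ln m$ can be attained in time roughly $\exp(m^\alpha)$ [9], and a conditional lower bound of the same form appears in [8]. These results do not bound the size of relaxations. Logarithmic gaps are known for particular hierarchies, such as that of Sherali and Adams [6]. For unrestricted relaxations of $P_I(A)$, the earlier bounds that we know of concern constant factors. For vertex cover, these are $2-\varepsilon$ for linear programs of polynomial size [2], and $7/6-\varepsilon$ for semidefinite programs of subexponential size [17].

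In this paper we determine the trade-off between size and gap, up to a lower order term.

**Theorem 1.1.** *There is an absolute constant $C$ such that the following holds for all positive integers $m,s$ with $t:=m/s\ge16$.*

*(a) There is a matrix with at most $m$ rows, at most $m$ columns, and at most $t$ ones per column, for which every relaxation $Q$ of size at most $e^s$ has*

$$\operatorname{gap}(Q)\ge\ln t-C(\ln\ln t)^2.$$

*(b) If $s\ge8\ln m$, every matrix with at most $m$ rows and at most $m$ columns has a linear relaxation $Q$ of size at most $e^s$ with*

$$\operatorname{gap}(Q)\le\ln t+\ln\ln t+7.$$

Thus relaxations of polynomial size have worst-case gap $(1-o(1))\ln m$. For fixed $0<\alpha<1$, size $\exp(m^{\alpha+o(1)})$ is necessary and sufficient to guarantee the gap $(1-\alpha)\ln m$ on matrices of these dimensions. By fact 1, on the matrices of part (a) no relaxation of size $e^s$ has a gap smaller than that of $P(A)$ by more than $O((\ln\ln t)^2)$.

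The difficulty in part (a) is that a single hard cost vector is of no use.

**Example 1.1.** Index the rows and columns of $A$ by the nonzero vectors of $\mathbb F_2^r$, and let the entries be the inner products. A cover must span $\mathbb F_2^r$, so it has at least $r$ columns. The vector with all entries $2^{1-r}$ lies in $P(A)$ and has sum less than 2. This gives a logarithmic gap for unit costs, but the one inequality $\sum_jx_j\ge r$ removes it. ∎

We therefore need one matrix with a large family of strong valid inequalities, such that no small formulation implies even a weak version of all of them.

Section 2 proves part (b). Section 3 constructs the matrices for part (a), Section 4 gives their valid inequalities, and Section 5 bounds the size of their relaxations. Section 6 returns to the class $C_k$ and to Chvátal's procedure.

## 2. A Class of Relaxations of $P_I(A)$

For the upper bound, it is enough to use the members of $C_k$ that come from at most $k$ rows. The idea of covering most rows approximately and the remaining ones optimally is taken from the algorithm of [9].

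**Theorem 2.1.** *Let $A$ have at most $m$ rows, and let $1\le k\le m$. Suppose that $x\in P(A)$ satisfies every inequality $\alpha x\ge k$, $\alpha\in\{0,\dots,k\}^n$, that is valid for $P_I(A_S)$ for some $S$ with $|S|\le k$. Then for all $c\ge0$,*

$$\operatorname{opt}(c)\le(\ln(m/k)+4)\,cx.$$

*In particular, $\operatorname{gap}(P_k(A))\le\ln(m/k)+4$.*

**Proof.** We first show that any set $S$ of at most $k$ rows can be covered at cost at most $2cx$. Let $z$ be the least cost of covering $S$. We may assume $z>0$. Put

$$\alpha_j=\min\{k,\lfloor2kc_j/z\rfloor\}.$$

A minimal cover of $S$ has at most $k$ columns. Either one of them has $\alpha_j=k$, or their coefficients sum to at least $2k-k$. Hence $\alpha x\ge k$ is valid for $P_I(A_S)$. It follows that $k\le\alpha x\le2k\,cx/z$, that is, $z\le2cx$.

Now let $\tau=\ln(2m/k)$, and select each column $j$ independently with probability $1-e^{-\tau x_j}$. The expected cost is at most $\tau\, cx$. The expected number of uncovered rows is at most $me^{-\tau}=k/2$. If $u$ rows are uncovered, we split them into at most $1+u/k$ groups of at most $k$ rows, and cover each group at cost at most $2cx$. The total expected cost is at most $(\tau+3)cx$. ∎

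**Proof of Theorem 1.1(b).** By repeating rows we may assume that there are exactly $m$. Put

$$k=\Big\lfloor\frac{s}{8\ln t}\Big\rfloor\ge1,\qquad Q=\bigcap_{|S|=k}P_I(A_S).$$

Then $m/k\le16t\ln t$, so Theorem 2.1 gives the stated gap.

To bound the size, fix $S$ and form a digraph with nodes $(j,T)$, $0\le j\le n$, $T\subseteq S$. Two arcs leave $(j-1,T)$. The first goes to $(j,T)$. The second goes to $(j,T\cup S_j)$, where $S_j$ is the set of rows of $S$ covered by column $j$. Paths from $(0,\emptyset)$ to $(n,S)$ correspond to covers of $S$. Hence $P_I(A_S)$ is a linear image of the polytope of unit flows, which is described by equations and $2^{k+1}n$ inequalities. The size of $Q$ is therefore at most

$$2n\,(2em/k)^k\le2m\,t^{4k}\le e^{s/2}e^{s/2}.\qquad∎$$

## 3. A Class of Matrices

Throughout Sections 3–5, $\lambda,\Delta,s$ are integers with

$$\lambda\ge\lambda_0,\qquad100\le\Delta\le\lambda,\qquad s\ge1,\tag{3.1}$$

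where $\lambda_0$ is a sufficiently large absolute constant. The gap will be close to $\lambda$, while $\Delta$ controls the number of columns. Put

$$D=\lambda^7,\qquad d=\lambda^{13}s,\qquad\mu=\lambda+\frac{15\lambda\ln\Delta}{\Delta}\le1.7\lambda.$$

Let $\mathbb F$ be the field with $q$ elements, where $q$ is the power of 2 with $\lambda^{19}\le q<2\lambda^{19}$.

We start from sparse linear systems whose small subsystems are independent, but which are far from solvable even if each unknown may take several values. Random systems of this kind are standard in lower bounds for hierarchies; see [20]. A family of sets may contain repeated members, which are regarded as distinct.

**Lemma 3.1.** *Let $5\le h\le\lambda$, and let $V$ be a set with $|V|\ge\lambda^{11}d$ and $|V|$ divisible by $h$. There exist a family $\mathcal F$ of $h$-subsets of $V$, with every element in exactly $D$ members, linear maps $H_f:\mathbb F^f\to\mathbb F^{h-4}$ for $f\in\mathcal F$, and a vector $\sigma^\circ\in(\mathbb F^{h-4})^{\mathcal F}$, with the following properties. Write $Hw=(H_f(w|_f))_{f\in\mathcal F}$ for $w\in\mathbb F^V$.*

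*(i) If $w$ is uniform, any $2d$ or fewer blocks of $Hw$ are independent and uniform.*

*(ii) Let $\sigma\in\sigma^\circ+H(\mathbb F^V)$, and let $L_v\subseteq\mathbb F$, $v\in V$, be lists of at most $2\lambda^2$ elements each. Call $f$ exceptional if some solution $z$ of $H_fz=\sigma_f$ has $z_v\in L_v$ for at least five $v\in f$. Then at most $\lambda^{-3}|\mathcal F|$ members are exceptional.*

**Proof.** Split $V$ into $h$ classes of size $u\ge\lambda^{10}d$. One bijection from $\{1,\dots,u\}$ to each class defines a partition of $V$ into $u$ transversals. Let $\mathcal F$ consist of the members of $D$ such partitions, with all bijections chosen independently and uniformly.

Fix $j\le2d$ members, and reveal their $jh$ elements one at a time. Each is uniform among at least $u/2$ elements of its class, so it repeats an earlier element with conditional probability at most $2j/u$. The probability that some $j$ members have at least $2j$ repetitions is thus at most

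$$\binom{Du}{j}\binom{jh}{2j}\Big(\frac{2j}{u}\Big)^{2j}\le\Big(\frac{e^3Dh^2j}{u}\Big)^j\le\Big(\frac{2e^3}{\lambda}\Big)^j\le4^{-j}.$$

Fix $\mathcal F$ for which this happens for no $j$ with $1\le j\le2d$. An element that occurs $r\ge2$ times causes $r-1\ge r/2$ repetitions. Hence among any $j\le2d$ members, fewer than $4j$ incidences involve shared elements. So one of these members has at most three shared elements.

Assign distinct field elements to the $h$ positions of $f$. Let $H_f$ be a surjective linear map whose kernel consists of the evaluation vectors of polynomials of degree at most 3. Any four coordinates of a kernel vector can be prescribed. Therefore a nontrivial combination of the rows of $H_f$ has at least five nonzero entries.

Consider a nontrivial combination of rows of $H$ that involves at most $2d$ members. One of the members involved has at most three shared elements, so its contribution has a nonzero entry that nothing cancels. Thus the rows belonging to any $2d$ members are linearly independent, which proves (i).

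For (ii), choose $\sigma^\circ$ uniformly, and first take $\sigma=\sigma^\circ$ and fixed lists. The solutions of $H_fz=\sigma_f$ form a uniformly random coset of the kernel. This coset contains a vector with five prescribed coordinates with probability $1/q$. So the members are exceptional independently, each with probability at most

$$\binom h5\frac{(2\lambda^2)^5}{q}\le\frac1{3\lambda^4}.$$

By the Chernoff bound, more than $\lambda^{-3}|\mathcal F|$ of them are exceptional with probability at most

$$\Big(\frac{e}{3\lambda}\Big)^{\lambda^{-3}|\mathcal F|}\le\lambda^{-\lambda^3|V|},$$

since $|\mathcal F|=D|V|/h\ge\lambda^6|V|$. There are at most $(q+1)^{2\lambda^2|V|}\le\lambda^{40\lambda^2|V|}$ choices of lists. Hence some $\sigma^\circ$ works for all of them. The case $\sigma=\sigma^\circ+Hw$ follows on replacing each $L_v$ by $L_v-w_v$. ∎

We apply the lemma twice. First take $h=5$ and a set $J$ of $5\Delta\lambda^{11}d$ *points*. The members of the resulting family $I$ are called *sites*. Then take $h=\Delta$ and $V=I$. The members of the resulting family $E$ are called *edges*. Thus a site consists of five points, an edge consists of $\Delta$ sites, and

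$$|J|=5\Delta\lambda^{24}s,\qquad|I|=\Delta\lambda^{31}s,\qquad|E|=\lambda^{38}s.\tag{3.2}$$

Let $E(i)$ be the set of the $D$ edges that contain the site $i$.

For $\xi=(u,w)\in\mathbb F^J\times\mathbb F^I$, we now let $H\xi$ denote the combined vector, with blocks $H_i(u|_i)$, $i\in I$, and $H_e(w|_e)$, $e\in E$. We combine the two vectors $\sigma^\circ$ in the same way, and put

$$\Sigma=\{\sigma^\circ+H\xi\mid\xi\in\mathbb F^J\times\mathbb F^I\}.$$

**The columns.** A *value* at the site $i$ is a vector $b\in\mathbb F^6$, with one coordinate $b_0$ and one coordinate $b_j$ for each point $j\in i$. A *label* of the edge $e$ is a tuple $y=(y^i)_{i\in e}$, where $y^i$ is a value at $i$. The matrix has a *point column* $(j,\beta)$ for each $j\in J$, $\beta\in\mathbb F$, and an *edge column* $(e,y)$ for each edge $e$ and each label $y$ of $e$.

**The rows.** A random row at the site $i$ is drawn as follows.

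*Procedure R*

(i) Form a set $U$ by including each point column $(j,\beta)$ with $j\in i$ independently with probability $1/\Delta$. Say that a value $b$ *escapes* if $(j,b_j)\in U$ for some $j\in i$.

(ii) For each value $b$ at $i$, choose $g(b)\in E(i)$ independently and uniformly.

(iii) Put a 1 in each column of $U$, and in each column $(e,y)$ such that $e\in E(i)$, $g(y^i)=e$, and $y^i$ does not escape. Put 0 elsewhere.

Step (ii) is the partition system of Feige [11], in the form used by Moshkovitz [16]. Step (i) is modeled on the reduction of Bellare, Goldwasser, Lund and Russell [3]. Combining them, with a small probability of escape, lets us keep the leading constant 1 while $\Delta$ is much smaller than the gap. This is what keeps the number of columns small.

A set of columns *misses* a row if it does not cover it.

**Lemma 3.2.** *Let $W=\lceil e^{\mu+3}\rceil\lambda^{122}$. For each site $i$ there are $W$ outcomes of Procedure R with the following property. Every set $X$ of columns that misses a random row at $i$ with probability at least $e^{-\mu-3}$ misses one of these $W$ rows.*

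**Proof.** Which rows at $i$ are missed by $X$ depends only on its *trace*. This consists of the columns $(j,\beta)\in X$ with $j\in i$, and the pairs $(e,y^i)$ with $(e,y)\in X$ and $e\in E(i)$. There are at most $2^{5q+Dq^6}\le2^{\lambda^{122}}$ traces. Draw $W$ rows independently. A trace as in the statement covers all of them with probability at most $\exp(-\lambda^{122})$. The union bound completes the proof. ∎

Let $A=A(\lambda,\Delta,s)$ consist of these $W$ rows for every site.

For $\xi=(u,w)$, give the site $i$ the value $b^i$ with $b^i_0=w_i$ and $b^i_j=u_j$, $j\in i$. Let $x^\xi$ be the incidence vector of the columns $(j,u_j)$, $j\in J$, and $(e,(b^i)_{i\in e})$, $e\in E$.

**Lemma 3.3.** *Every $x^\xi$ is a cover of $A$.*

**Proof.** Consider a row at $i$. If $b^i$ escapes, the row is covered by $(j,u_j)$ for some $j\in i$. Otherwise it is covered by the column chosen for the edge $g(b^i)$. ∎

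## 4. Generating Valid Inequalities

Fix $\sigma\in\Sigma$. A value $b$ at $i$ is *legal* if $H_i((b_j)_{j\in i})=\sigma_i$. A label $y$ of $e$ is *legal* if all its values are legal and $H_e((y^i_0)_{i\in e})=\sigma_e$. Define costs by

$$c^\sigma(j,\beta)=\frac{10}{\Delta|J|},\qquad c^\sigma(e,y)=\begin{cases}1/|E|&\text{if $y$ is legal,}\\(1+\lambda^4)/|E|&\text{otherwise.}\end{cases}\tag{4.1}$$

The matrix $A$ does not depend on $\sigma$. The following example shows the role of step (i) of Procedure R.

**Example 4.1.** Choose a legal value $b^i$ at each site. For each edge $e$ and each $i\in e$, take one legal label $y$ of $e$ with $y^i=b^i$. These columns cost at most $\Delta$, and at each site $i$ they cover every row in which $b^i$ does not escape. If $U$ were always empty, they would form a cover, and the optimum could not exceed $\Delta$. ∎

**Theorem 4.1.** *For every $\sigma\in\Sigma$, the inequality $c^\sigma x\ge\lambda$ is valid for $P_I(A)$.*

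**Proof.** Let $X$ be a set of columns of cost at most $\lambda$. We will find a row that $X$ misses. Write $X_j=\{\beta\mid(j,\beta)\in X\}$ and $X_e=\{y\mid(e,y)\in X\}$. Call $e$ *tainted* if $X_e$ contains an illegal label. By (4.1), at most $\lambda^{-3}|E|$ edges are tainted.

*Loads.* Say that $e\in E(i)$ *holds* the value $b$ at $i$ if $y^i=b$ for some $y\in X_e$. Let $\varphi_i(b)$ be the fraction of the edges in $E(i)$ that hold $b$ at $i$. Put

$$Y_i=\sum_b\varphi_i(b)+\frac2\Delta\sum_{j\in i}|X_j|.$$

Let $\mathbb E_i$ denote the average over all sites. Since both families are regular,

$$\mathbb E_iY_i\le\frac1{|E|}\sum_e|X_e|+\frac{10}{\Delta|J|}\sum_j|X_j|\le\lambda.\tag{4.2}$$

Call $i$ *light* if $Y_i\le2\lambda$, and call $b$ *popular* at $i$ if $\varphi_i(b)>1/\lambda$. A light site has at most $2\lambda^2$ popular values, and each of its points has $|X_j|\le\lambda\Delta\le\lambda^2$.

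We now define lists. For a light site $i$, let $L_i=\{b_0\mid b\text{ is popular at }i\}$. For a point $j$ with $|X_j|\le\lambda^2$, let $L_j=X_j$. Let all other lists be empty. By Lemma 3.1(ii), at most $\lambda^{-3}|E|$ edges are exceptional for the lists $L_i$, and at most $\lambda^{-3}|I|$ sites are exceptional for the lists $L_j$.

*Popular values carry little of the load.* For a light site $i$, let $\pi_i$ be the sum of $\varphi_i(b)$ over its popular values. For other sites let $\pi_i=0$. Then $D\sum_i\pi_i$ counts the triples $(e,i,b)$ in which $i$ is light, $b$ is popular at $i$, and $e$ holds $b$ at $i$.

If $e$ is neither tainted nor exceptional, each $y\in X_e$ has $y^i_0\in L_i$ for at most four sites $i\in e$. Such an edge is in at most $4|X_e|$ triples. There are at most $2\lambda^{-3}|E|$ other edges, each in at most $2\lambda^2\Delta$ triples. Since $D|I|=\Delta|E|$ and $\sum_e|X_e|\le\lambda|E|$, we get

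$$\mathbb E_i\pi_i\le\frac{4\lambda}\Delta+\frac4\lambda\le\frac{5\lambda}\Delta.\tag{4.3}$$

*Choice of a site.* Put $Z_i=Y_i+3\pi_i\ln\Delta$. By (4.2) and (4.3), $\mathbb E_iZ_i\le\mu$.

Discard the exceptional sites, and the sites $i$ for which more than half of $E(i)$ is tainted. By regularity and Markov's inequality, the latter make up at most a fraction $2\lambda^{-3}$ of $I$. Hence some remaining site $i$ satisfies

$$Z_i\le\frac{\mu}{1-3\lambda^{-3}}\le\mu+1\le2\lambda.\tag{4.4}$$

Fix this site. It is light, so $L_j=X_j$ for all five of its points.

*A random row at this site.* Call $b$ a *majority value* if $\varphi_i(b)>1/2$. There are at most $2\pi_i$ majority values. Each is held by an untainted edge, and so is legal. Since $i$ is not exceptional, for each majority value $b$ there is a point $j(b)\in i$ with $b_{j(b)}\notin X_{j(b)}$.

A row drawn by Procedure R is missed by $X$ whenever the following three events occur:

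(a) $U$ contains no column of $X$;

(b) $U$ contains $(j(b),b_{j(b)})$ for each majority value $b$, so that all majority values escape;

(c) for each other value $b$, the edge $g(b)$ does not hold $b$ at $i$.

Events (a) and (b) concern disjoint sets of point columns, and (c) depends only on $g$. So the three events are independent. Using $-\ln(1-z)\le z+z^2$ for $0\le z\le1/2$, we obtain

$$-\ln\Pr(\mathrm a)\le\frac2\Delta\sum_{j\in i}|X_j|,\qquad-\ln\Pr(\mathrm b)\le2\pi_i\ln\Delta,$$

$$-\ln\Pr(\mathrm c)\le\sum_b\varphi_i(b)+\sum_b\varphi_i(b)^2.$$

In the last sum, the popular values contribute at most $\pi_i$ and the others at most $Y_i/\lambda\le2$. The three bounds thus add up to at most

$$Y_i+\pi_i(1+2\ln\Delta)+2\le Z_i+2\le\mu+3.$$

By Lemma 3.2, $X$ misses a row of $A$. ∎

## 5. The Size of Relaxations

We now show that a small relaxation fails to imply all the inequalities of Theorem 4.1, even after their righthand side is lowered from $\lambda$ to nearly 1.

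**Theorem 5.1.** *Let $\lambda,\Delta,s$ satisfy (3.1), and put $t_0=\lambda^{155}e^\mu$. The matrix $A(\lambda,\Delta,s)$ has at most $st_0$ rows, at most $s\lambda^{121\Delta}$ columns, and at most $t_0$ ones per column. Every relaxation $Q$ of size at most $e^s$ for this matrix satisfies*

$$\operatorname{gap}(Q)\ge\lambda(1-11/\Delta).$$

**Proof.** We have $W\le\lambda^{123}e^\mu$ and $q\le\lambda^{20}$. The matrix has $|I|W$ rows and $|J|q+|E|q^{6\Delta}$ columns, and each column has ones only in the rows of at most $D$ sites. The three counts now follow from (3.2).

Let $Q$ have size $R\le e^s$, and put $\beta=1+10/\Delta+1/\lambda$. Suppose that $c^\sigma x\ge\beta$ holds on $Q$ for all $\sigma\in\Sigma$. By Lemma 3.3 and fact 3, the matrix

$$M_{\xi'\xi}=\lambda^{-4}\big(c^{\sigma^\circ+H\xi'}x^\xi-\beta\big)$$

is nonnegative and has psd rank at most $R+1$.

Write field elements as strings of $\log_2q$ bits, using a basis over $\mathbb F_2$. Put

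$$\phi(\xi')=\sigma^\circ+H\xi',\qquad\psi(\xi)=H\xi.$$

For uniform $\xi=(u,w)$, the parts $u$ and $w$ are independent. So Lemma 3.1(i) shows that $\psi(\xi)$ is $2d$-wise uniform. The same then holds for its translate $\phi(\xi')$.

For an edge $e$, let $B_e$ be the set of bit positions in the block of $e$ and in the blocks of its $\Delta$ sites. Then

$$|B_e|=(2\Delta-4)\log_2q\le\lambda^2.$$

The label of $e$ used by $x^\xi$ is legal for $\sigma$ exactly when $\sigma$ and $H\xi$ agree on $B_e$. For an arbitrary string $\sigma$, define

$$F_\xi(\sigma)=\frac1{|E|}\,\big|\{e\in E\mid\sigma\text{ and }H\xi\text{ differ on }B_e\}\big|-\lambda^{-5}.$$

By (4.1), $M_{\xi'\xi}=F_\xi(\phi(\xi'))$, so the entries of $M$ lie in $[0,1]$. Each $F_\xi$ is a sum of functions of at most $\lambda^2$ bits, and hence has degree at most $\lambda^2\le d$.

Take $\rho=1-\lambda^{-8}$. The operator $T_{\rho^2}$ flips each bit with probability at most $\lambda^{-8}$. Therefore, for every $\xi$,

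$$T_{\rho^2}F_\xi(\psi(\xi))\le\lambda^2\lambda^{-8}-\lambda^{-5}\le-\lambda^{-6}.$$

Since $d(1-\rho)^{3/2}=\lambda s$, fact 4 yields

$$4c_2e^{2s}\ge c_2(R+1)^2\ge\lambda^{-6}e^{c_1\lambda s}.$$

If $\lambda_0$ is large enough, this is false for every $s\ge1$.

Thus there are $\sigma\in\Sigma$ and $x\in Q$ with $c^\sigma x<\beta\le1+11/\Delta$. By Theorem 4.1, $\operatorname{opt}(c^\sigma)\ge\lambda$, and the bound on the gap follows. ∎

**Proof of Theorem 1.1(a).** Since gaps are at least 1, we may enlarge $C$ and assume that $t$ exceeds any given absolute constant. Put $\ell=\ln t$ and

$$\Delta=\Big\lfloor\frac{\ell}{121\ln\ell}\Big\rfloor,\qquad\lambda=\big\lfloor\ell-2000(\ln\ell)^2\big\rfloor.$$

For large $t$, condition (3.1) holds and $\lambda/\Delta\le122\ln\ell$. Hence

$$\ln t_0\le155\ln\ell+\lambda+1830(\ln\ell)^2\le\ell,\qquad\lambda^{121\Delta}\le e^\ell=t.$$

So the matrix of Theorem 5.1 has at most $st=m$ rows, at most $m$ columns, and at most $t$ ones per column. The gap is at least $\lambda-1342\ln\ell=\ell-O((\ln\ell)^2)$. ∎

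The two extreme choices of $\Delta$ give further results. The first shows that the size bound can be almost exponential in the number of variables.

**Corollary 5.2.** *For every $0<\varepsilon<1$ there is a constant $K$ with the following property. For all $t\ge K$ and all integers $s\ge1$, some matrix with at most $st$ rows and $n\le s(\ln t)^K$ columns has $\operatorname{gap}(Q)\ge(1-\varepsilon)\ln t$ for every relaxation $Q$ of size at most $e^s$.*

**Proof.** Fix $\Delta\ge100$ with $15\ln\Delta/\Delta\le\varepsilon/3$, and put $\lambda=\lfloor(1-\varepsilon/2)\ln t\rfloor$. Then $\mu\le(1-\varepsilon/6)\ln t$. For large $t$ we have $t_0\le t$ and $\lambda(1-11/\Delta)\ge(1-\varepsilon)\ln t$. Apply Theorem 5.1, with $K\ge121\Delta$ sufficiently large. ∎

For these matrices the gap persists up to size $\exp(n/(\ln t)^K)$, whereas size $2^n$ always suffices for an exact formulation.

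The second result is an unconditional counterpart, for relaxations, of Trevisan's hardness theorem for sets of bounded size [19].

**Corollary 5.3.** *For all sufficiently large $t$ and all integers $s\ge1$, some matrix with at most $t$ ones per column, at most $st$ rows and at most $s\,t^{121\ln\ln t}$ columns has*

$$\operatorname{gap}(Q)\ge\ln t-170\ln\ln t-12$$

*for every relaxation $Q$ of size at most $e^s$.*

**Proof.** Take $\Delta=\lambda=\lfloor\ln t-170\ln\ln t\rfloor$ in Theorem 5.1. Then $t_0=\lambda^{170}e^\lambda\le t$, and the gap is at least $\lambda-11$. ∎

Thus for fixed large $t$, a guarantee below $\ln t-170\ln\ln t-12$ requires size exponential in the number of rows and columns.

## 6. The Class $C_k$ and Chvátal's Procedure

Let $P^{(0)}=P(A)$. The *$r$-th Chvátal closure* $P^{(r)}$ is obtained from $P^{(r-1)}$ by adding $\alpha x\ge\lceil\beta\rceil$ whenever $\alpha$ is an integer vector and $\alpha x\ge\beta$ is valid for $P^{(r-1)}$.

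The next lemma compares these closures with the sets $P_k(A)$. Part (i) for $k=2$ is Corollary 3.1 of the report version of [1]. Part (ii) is a form of a lemma of Bienstock and Zuckerberg [5]. We include the short proofs.

**Lemma 6.1.** *Let $k\ge1$ and $r\ge0$.*

*(i) $P^{(k-1)}\subseteq P_k(A)$.*

*(ii) $\operatorname{gap}(P_k(A))\le(1+1/k)^r\operatorname{gap}(P^{(r)})$.*

**Proof.** (i) We show by induction on $k$ that every valid inequality $\alpha x\ge k$, with $\alpha\ge0$ integer, holds on $P^{(k-1)}$. If $k=1$, the support of $\alpha$ contains the support of a row, since otherwise its complement would be a cover.

Let $k\ge2$, and put $a=\sum_j\alpha_j$. Then $a\ge k$, because the set of all columns is a cover. For each $j$ with $\alpha_j>0$, the valid inequality $\alpha x-x_j\ge k-1$ holds on $P^{(k-2)}$. Averaging with weights $\alpha_j/a$ gives $\alpha x\ge(k-1)a/(a-1)$. This righthand side exceeds $k-1$, and one rounding completes the step.

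(ii) Call a subset of $[0,1]^n$ *upward closed* if it is closed under increasing coordinates within the cube. If $\alpha x\ge\beta$ is valid for such a set, then so is the inequality obtained by setting to 1 all variables with negative coefficients. The rounding of the latter, together with $x\le1$, implies the rounding of the former. By induction, every $P^{(r)}$ is upward closed, and only cuts with $\alpha\ge0$ are needed.

Let $x\in P_k(A)$, and define $x^r_j=\min\{1,(1+1/k)^rx_j\}$. It suffices to show, by induction on $r$, that $x^r\in P^{(r)}$. Take an inequality valid for $P^{(r-1)}$, with integer coefficients $\alpha\ge0$ and righthand side $\beta$. Put

$$O=\{j\mid x^r_j=1\},\qquad\beta'=\beta-\sum_{j\in O}\alpha_j.$$

We must show that $\sum_{j\notin O}\alpha_jx^r_j\ge\lceil\beta'\rceil$.

Every $z\in P^{(r-1)}$ satisfies $\sum_{j\notin O}\alpha_jz_j\ge\beta'$. If $\beta'\le k$, the rounding of this inequality belongs to $C_k$. It then holds at $x$, and hence at $x^r\ge x$. If $\beta'>k$, then

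$$\sum_{j\notin O}\alpha_jx^r_j=\Big(1+\frac1k\Big)\sum_{j\notin O}\alpha_jx^{r-1}_j\ge\beta'+1.\qquad∎$$

We can now answer the two questions of the introduction, for matrices with at most $m$ rows and at most $m$ columns. By fact 2, the class $C_k$ of such a matrix is implied by a linear relaxation of size at most $2m^{2k+1}$.

**Theorem 6.2.** *There is an absolute constant $C'$ such that the following holds for $m\ge16$ and $1\le k\le m$.*

*(a) For every matrix with at most $m$ rows, both $P_k(A)$ and $P^{(k)}$ have gap at most $\ln(m/k)+4$.*

*(b) For some matrix with at most $m$ rows and at most $m$ columns, $P_k(A)$, $P^{(k)}$, and all relaxations of size at most $2m^{2k+1}$ have gap at least*

$$\ln(m/k)-C'(\ln\ln m)^2.$$

**Proof.** Part (a) follows from Theorem 2.1 and Lemma 6.1(i).

For (b), put $k'=k\lceil\ln m\rceil$ and $s=\lceil4k'\ln m\rceil$. Then $2m^{2k'+1}\le e^s$ and $\ln(m/s)=\ln(m/k)-O(\ln\ln m)$. If $m/s<16$, the claim is trivial for large $C'$. Otherwise take the matrix of Theorem 1.1(a). Each of its relaxations of size at most $e^s$ has gap at least

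$$\gamma:=\ln(m/s)-C(\ln\ln m)^2=\ln(m/k)-O((\ln\ln m)^2).$$

We may assume $\gamma>0$. By fact 2, one of these relaxations is contained in $P_{k'}(A)$, which in turn lies in $P_k(A)$. So both of these sets have gap at least $\gamma$. Finally, since $\gamma\le\ln m$, Lemma 6.1(ii) gives

$$\operatorname{gap}(P^{(k)})\ge e^{-k/k'}\gamma\ge\gamma-1.\qquad∎$$

In the worst case over these matrices, therefore, the inequalities with small coefficients are as strong as any linear or semidefinite relaxation of the same size, up to an additive $O((\ln\ln m)^2)$ in the gap.
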